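# An equivalence theorem and the exact qualification for stationary Kaczmarz type regularization methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article treats stationary iterations for finite systems of linear ill-posed equations $A_ix=y_i$ in Hilbert spaces. The iterations have finite memory and scalar coefficients, are consistent, and satisfy a root condition. We prove that such a method obeys the basic estimates of the Landweber iteration on all systems with $\|A_i\|\le r$ if and only if its spectral radius is at most $1-\kappa\sigma_{\min}^2$, for some $\kappa>0$, on the injective ones up to an explicit dimension. If each equation is used once per cycle, mere convergence on these matrices suffices, after an arbitrarily small reduction of $r$.

Every method with these estimates is order optimal under classical source conditions of exponent $0<\nu\le m+\frac12$, where $m\in\{0,1,\dots,\infty\}$ is defined algebraically. For finite $m$ this is sharp: for some compact system and an infinitely smooth solution, no stopping rule gives a better rate. We compute $m$ for all methods that use each equation once per cycle. Applying one fixed rule to two or more equations in turn, from the standard start, always gives $m=0$. Other methods realize every $m$.

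**MSC.** Primary: 65J20; Secondary: 65F10, 47A52.

**Keywords.** Ill-posed systems; Kaczmarz type methods; Convergence rates; Qualification; Saturation.

## 1 Introduction

### Inverse problems under consideration

Let $A_i:X\to Y_i$ be bounded linear operators between real Hilbert spaces. We study the solvable system

$$A_ix=y_i,\qquad i=0,\dots,p-1,\tag{1}$$

written as $\mathbf Ax=\mathbf y$ with $\mathbf A:X\to\mathbf Y=\prod_iY_i$. The available data satisfy $\|\mathbf y^\delta-\mathbf y\|\le\delta$, and $x^\dagger$ is the solution closest to the initial guess $x_0$. Put $B_i=A_i^*A_i$ and $B=\mathbf A^*\mathbf A=\sum_iB_i$. Under the classical source condition

$$x_0-x^\dagger=B^\nu w,\qquad\|w\|\le\rho,\tag{2}$$

the optimal order of the error is $\rho^{1/(2\nu+1)}\delta^{2\nu/(2\nu+1)}$ [7]. The *qualification* of a method is the supremum of the exponents $\nu$ for which it attains this order on all admissible systems.

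### Kaczmarz type methods

Kaczmarz type methods work with one equation of (1) at a time. Their error operators are functions of the noncommuting operators $B_i$, so the theory of spectral filters does not apply. They have therefore been analyzed one by one:

[2007, 2011] Landweber–Kaczmarz (LK) [8] and iterated Tikhonov–Kaczmarz (iTK) [4]; convergence, no rates.

[2014] LK, iTK and their symmetric versions sLK, siTK [12]; rates for LK and iTK under a smallness condition and a method-dependent source condition, and for sLK and siTK under (2) with $\nu\le\frac12$.

[2016, 2023] Products of orthogonal projections [1, 19]; Ritt estimates and the rate $k^{-1/2}$ for exact data.

[2018] Averaged Kaczmarz (AVEK) [15]; weak convergence, no rates.

[2026] Classical Kaczmarz [20]; tight bounds for matrices and exact data. Randomly selected equations [11]; rates up to $\sqrt\delta$.

### Aim and scope

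Kindermann and Leitão [12] use a numerical range condition as a sufficient condition for rates. They ask whether their source conditions can be replaced by (2) [12, Remark 3.12], and they point to general nonsymmetric iterations as a further subject.

We consider all stationary methods with finite memory that satisfy assumptions (A1)–(A3) below. We determine which of them obey the Landweber estimates, and up to which $\nu$ these are order optimal.

- **Rates follow from convergence.** The Landweber estimates are equivalent to an eigenvalue bound for small matrices. They are also equivalent to the summability of squared residuals, which is the usual first step of convergence proofs without rates (Theorem 1). If each equation is used once per cycle, convergence on small matrices is enough, up to the boundary of the stepsize range (Theorem 2).
- **The qualification is a half-integer or infinite.** For a method with these estimates it equals $m+\frac12$, where $m$ is an algebraic order (Theorems 3 and 4).
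- **There is an order barrier.** Theorem 5 gives a formula for $m$. For $p\ge2$, no amount of memory lets one fixed rule, applied cyclically from the standard start, beat $\sqrt\delta$ in the worst case.

In particular, for $p\ge2$ the rates of [12] hold under (2) if $\nu\le\frac12$, and in general they fail if $\nu>\frac12$.

The statements are modeled on the equivalence theorems and order barriers for difference schemes [13, 3]. The description of algorithms by linear feedback systems is taken from [14], and reductions to bounded dimension are familiar from performance estimation [5]. Our main device is to append a small column to $\mathbf A$. This turns a point of a numerical range into an eigenvalue, and it also produces the examples for saturation.

Section 2 defines the methods, and Section 3 proves the equivalence theorem. Section 4 determines the qualification, and Section 5 treats particular methods. The Appendix gives a symmetric method with rate $\delta^{3/4}$ whose stepsize restriction does not depend on $p$.

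## 2 Kaczmarz type iterations with memory

### 2.1 The class of methods

A method stores $d$ elements of $X$ and makes $q$ evaluations per cycle. Evaluation $j$ uses equation $i(j)$, and every equation is used at least once. Put

$$\mathcal A=\operatorname{diag}(A_{i(j)})_{j=1}^q,\qquad\mathcal B=\mathcal A^*\mathcal A,\qquad J\mathbf y=(y_{i(j)})_{j=1}^q .$$

Scalar matrices act on tuples of Hilbert space elements in the natural way, and $\mathbf A,\mathbf A^*$ act on tuples componentwise. The iteration is

$$\begin{aligned}v_k&=Q\xi_k+Dg_k,& u_k&=\mathcal Av_k-J\mathbf y^\delta,& g_k&=\mathcal A^*u_k,\\ \xi_{k+1}&=F\xi_k+Eg_k,& x_k&=c\,\xi_k,&\xi_0&=e\,x_0 .\end{aligned}\tag{3}$$

Here $\xi_k\in X^d$ is the state, $v_k\in X^q$ lists the evaluation points, and $u_k$ lists the residuals. We call $\xi_0=ex_0$ the *standard start*. The real matrices $F,E,Q,D$, the row $c$ and the column $e$ do not depend on the system. We always assume:

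**(A1)** $D$ is lower triangular with $D_{jj}\le0$. A negative diagonal entry means an implicit step.

**(A2)** Consistency: $Fe=e$, $Qe=\mathbf 1=(1,\dots,1)^T$ and $ce=1$.

**(A3)** Root condition: $1$ is an algebraically simple eigenvalue of $F$, and all other eigenvalues have modulus less than some $\vartheta\in(0,1)$.

Stepsizes and positive preconditioners $M_i$ are included by replacing $A_i,y_i$ with $M_i^{1/2}A_i,M_i^{1/2}y_i$. If the $M_i$ are boundedly invertible, Heinz' inequality shows that this does not change the range of $B^\nu$ for $\nu\le\frac12$.

Let $\mathcal S_r$ be the class of all systems of $p$ equations, in any Hilbert spaces, with $\max_i\|A_i\|\le r$. A system is *regular* if $\dim X<\infty$ and $\mathbf A$ is injective. Its smallest singular value is then denoted by $\sigma$. The positive constants $C,\kappa$ may depend on the method, on $r$, and on parameters such as $\nu$, but not on the system.

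### 2.2 Examples

LK has $d=1$, $q=p$, $F=1$, $Q=\mathbf 1$, $E=-\mathbf 1^T$, and $D_{jl}=-1$ for $l<j$. For iTK we also put $D_{jj}=-1$. The methods sLK and siTK have the same form with $q=2p$ and the ordering $0,\dots,p-1,p-1,\dots,0$.

A method is *cyclic* if it applies one recursion of the form (3), with a single evaluation and satisfying (A1)–(A3), to the equations $[n]=n\bmod p$ in turn. Besides LK and iTK, this includes:

- LK with a fixed momentum parameter in $(-1,1)$;
- the incremental aggregated gradient method [2], with its table of gradients initially zero;
- AVEK [15], taken without skipping and with $w_{-1}=\dots=w_{-p}=x_0$:

$$\bar x_n=\frac1p\sum_{l=1}^pw_{n-l},\qquad w_n=\bar x_n-A_{[n]}^*(A_{[n]}\bar x_n-y^\delta_{[n]}).$$

### 2.3 The iteration as a preconditioned Landweber method

By (A1), $W=(I-\mathcal AD\mathcal A^*)^{-1}$ exists and is uniformly bounded on $\mathcal S_r$. Define

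$$U=W\mathcal AQ,\qquad T=F+E\mathcal A^*U=F+E\mathcal B(I-D\mathcal B)^{-1}Q .$$

For exact data, the error $\eta_k=\xi_k-ex^\dagger$ satisfies $\eta_{k+1}=T\eta_k$ and $u_k=U\eta_k$. Every fixed linear combination of the components of $\mathcal A^*u$ has the form $\mathbf A^*w$ with $\|w\|\le C\|u\|$. Hence

$$T=F-\mathbf A^*\mathbf M\mathbf A,\qquad\|\mathbf M\|\le C,\qquad\|U\xi\|\le C\|\mathbf A\xi\| .\tag{4}$$

For LK, $\mathbf M$ is the Gauss–Seidel preconditioner of [6, 12].

Let $\ell$ be the row with $\ell F=\ell$ and $\ell e=1$. Put

$$Z(z)=(z-F)^{-1}(I-e\ell),\quad H_0(z)=D+QZ(z)E,\quad\gamma=-\ell E,\quad\omega_i=\sum_{i(j)=i}\gamma_j .$$

The functions $Z$ and $H_0$ are analytic and bounded for $|z|\ge\vartheta$. The number $\omega_i$ is the effective stepsize of equation $i$.

We complexify the spaces when needed. Suppose $(z-T)\xi=h$ with $|z|\ge\vartheta$, and put $s=\ell\xi$, $u=U\xi$, $g=\mathcal A^*u$. Splitting $(z-F)\xi=Eg+h$ along $e$ and $\ker\ell$ gives

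$$\begin{aligned}\xi&=es+Z(z)(Eg+h),\\ u&=J\mathbf As+\mathcal A\big(H_0(z)g+QZ(z)h\big),\\ (z-1)s&=-\gamma g+\ell h .\end{aligned}\tag{5}$$

## 3 Analysis of stability

Put $N=2(d+q+1)$, and let $\operatorname{spr}$ denote the spectral radius. A complex system can be regarded as a real one of twice the dimension, with the same $\|A_i\|$, $\sigma$ and $\operatorname{spr}T$. Hypotheses on real systems of dimension at most $N$ therefore cover complex systems of dimension at most $d+q+1$.

A pair $(a,u)$ with $a\in\mathbf Y$ is *stationary* if

$$u=Ja+\mathcal AH_0(1)g\quad\text{and}\quad\gamma g=0,\qquad\text{where }g=\mathcal A^*u .$$

For such a pair put $\mu=\sum_j\gamma_j(u_j,a_{i(j)})$. For LK this equals $(\mathbf Ma,a)$, so the following is a numerical range condition.

**Condition (N$_r$).** Every complex system in $\mathcal S_r$ with $\dim X\le d+q$ has $\operatorname{Re}\mu>0$ for all nonzero stationary pairs, and has $\operatorname{spr}T<1$ if it is regular.

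We first show that eigenvalues control $\mu$.

**Lemma 3.1.** *Suppose $\operatorname{spr}T<1$ for all regular systems in $\mathcal S_r$ with $\dim X\le N$. Then $\operatorname{Re}\mu\ge0$ for all pairs occurring in (N$_r$). If even $\operatorname{spr}T\le1-\kappa\sigma^2$ for these systems, then (N$_r$) holds.*

*Proof.* Let $(a,u)\neq0$ be stationary. After replacing $X$ by $(\ker\mathbf A)^\perp$, which may be $\{0\}$, we can assume that $\mathbf A$ is injective. Put $\varphi=Z(1)Eg$. Stationarity gives

$$F\varphi+Eg=\varphi,\qquad u=W(Ja+\mathcal AQ\varphi).\tag{6}$$

If $a=\mathbf As$, then (6) shows that $\xi=es+\varphi$ satisfies $U\xi=u$ and $T\xi=\xi$. This forces $\xi=0$, hence $s=\ell\xi=0$ and $(a,u)=0$. So $a$ is not in the range of $\mathbf A$.

Adjoin a unit vector $\iota$ orthogonal to $X$, and define

$$\mathbf A_\varepsilon(x+t\iota)=(1+\varepsilon^2\|a\|^2/r^2)^{-1/2}(\mathbf Ax+\varepsilon ta).$$

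This system lies in $\mathcal S_r$. For small $\varepsilon>0$ its smallest singular value is at least a positive multiple of $\varepsilon$.

At $\varepsilon=0$ its iteration operator is $T\oplus F$, which has the simple eigenvalue $1$. Hence $T_\varepsilon$ has an eigenvalue $z_\varepsilon$ and a left eigenvector $\psi_\varepsilon$, both analytic in $\varepsilon$, with

$$z_0=1,\qquad\psi_0(\xi)=(\ell\xi,\iota),\qquad\psi_\varepsilon(e\iota)=1 .\tag{7}$$

Take $\xi_\varepsilon=e\iota+\varepsilon\varphi$. Since $W_\varepsilon=W+O(\varepsilon^2)$, equations (6) give first $U_\varepsilon\xi_\varepsilon=\varepsilon u+O(\varepsilon^3)$ and then

$$(T_\varepsilon-I)\xi_\varepsilon=\varepsilon^2E\big((u_j,a_{i(j)})\big)_j\,\iota+O(\varepsilon^3).$$

Applying $\psi_\varepsilon$ yields $z_\varepsilon=1-\varepsilon^2\mu+O(\varepsilon^3)$. Both assertions follow. □

Next we pass from matrices to operators.

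**Lemma 3.2.** *Assume (N$_r$). For every system in $\mathcal S_r$ and all $|z|\ge1$, $z\ne1$, the resolvent $R(z)=(z-T)^{-1}$ exists, and*

$$\|\mathbf A^\alpha R(z)(\mathbf A^*)^\beta\|\le C|z-1|^{(\alpha+\beta)/2-1},\qquad\alpha,\beta\in\{0,1\}.\tag{8}$$

*Proof.* With $\varepsilon=|z-1|^{1/2}$, we claim that

$$(z-T)\xi=\varepsilon f+\mathbf A^*w\quad\Longrightarrow\quad\varepsilon\|\xi\|+\|\mathbf A\xi\|\le C(\|f\|+\|w\|).\tag{9}$$

This suffices. Indeed, boundary points of the spectrum are approximate eigenvalues, so (9) excludes them from the connected unbounded set $\{|z|\ge1\}\setminus\{1\}$. That set therefore lies in the resolvent set, and (9) gives (8). For large $|z|$, the claim follows from the uniform boundedness of $T$.

*Reduction to bounded dimension.* Given $\xi$, let $v=(I-D\mathcal B)^{-1}Q\xi$. Let $P$ be the orthogonal projection onto the span $X'$ of the $d+q$ components of $\xi$ and $v$.

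Applying $P$ to $v=Q\xi+D\mathcal Bv$ shows that the system restricted to $X'$ has the same evaluation points. Thus its iteration operator satisfies $T'\xi=PT\xi$. The equation in (9) persists if $f$ is projected onto $X'$ and $w$ is projected onto the spaces $A_iX'$. After padding with zeros, we may therefore assume $X=Y_i=\mathbb C^{d+q}$.

*Compactness.* If (9) fails, there are sequences with $\mathbf A_n\to\mathbf A$, $z_n\to z$, $f_n\to0$, $w_n\to0$ and

$$\varepsilon_n\|\xi_n\|+\|\mathbf A_n\xi_n\|=1 .\tag{10}$$

If $z\ne1$, a limit point of $\xi_n$ is an eigenvector of $T$ for $z$. But $T$ is the direct sum of $F$ on $(\ker\mathbf A)^d$ and the operator of a regular system. This contradicts (A3) and (N$_r$).

Let $z=1$, and use (5) with $h_n=\varepsilon_nf_n+\mathbf A_n^*w_n\to0$. By (4) and (10), the sequences $\varepsilon_ns_n$, $\mathbf A_ns_n$ and $u_n$ are bounded. We may assume $\mathbf A_ns_n\to a$ and $u_n\to u$. Since $(z_n-1)s_n\to0$, the last two lines of (5) show that $(a,u)$ is stationary. Moreover,

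$$(\ell h_n,s_n)=(\ell f_n,\varepsilon_ns_n)+(\ell w_n,\mathbf A_ns_n)\to0 .$$

Taking the inner product of the last line of (5) with $s_n$ therefore gives

$$(z_n-1)\|s_n\|^2\to-\mu .$$

From $|z_n|\ge1$ we get $\operatorname{Re}(z_n-1)\ge-\varepsilon_n^4/2$, so $\operatorname{Re}\mu\le0$. By (N$_r$), $a=0$ and $u=0$. Then $\mu=0$, so $\varepsilon_ns_n\to0$. The first line of (5) now contradicts (10). □

The next step is the contour argument used for Ritt operators (compare [17]).

**Lemma 3.3.** *Assume (N$_r$). For all systems in $\mathcal S_r$, integers $k,n\ge0$ and $\alpha,\beta\in\{0,1\}$,*

$$\|\mathbf A^\alpha T^k(I-T)^n(\mathbf A^*)^\beta\|\le C_n(k+1)^{-n-(\alpha+\beta)/2},\tag{11}$$

$$\Big\|\sum_{j<k}T^j\mathbf A^*\Big\|\le C\sqrt k,\qquad\Big\|\mathbf A\sum_{j<k}T^j\mathbf A^*\Big\|\le C .\tag{12}$$

*Proof.* If $|z'-z|\le\kappa|z-1|$ with $\kappa$ small, a Neumann series gives $\|R(z')\|\le2\|R(z)\|$. The identity

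$$R(z')=R(z)+(z-z')R(z)\big[I+(z-z')R(z')\big]R(z)$$

then extends (8) to $z'$. So, for some $\kappa<1/(2\pi)$, estimate (8) holds at all points $te^{i\theta}\ne1$ with $|\theta|\le\pi$ and $t\ge1-\kappa|\theta|$.

The curve $z(\theta)=(1+\frac1{k+1}-\kappa|\theta|)e^{i\theta}$ encloses the spectrum and the point $1$. On it, $|z-1|\asymp|\theta|+\frac1{k+1}$ and $|z|^k\le\exp(1-\kappa k|\theta|)$. Hence

$$\oint|z|^k|z-1|^{b-1}|dz|\le C_b(k+1)^{-b}\qquad(b\ge0).$$

Cauchy's formula gives (11), and summation gives the first bound in (12). For the second bound, note that $\oint(z-1)^{-1}R(z)\,dz=0$ by decay at infinity. Therefore

$$\sum_{j<k}T^j=\frac1{2\pi i}\oint\frac{z^k}{z-1}R(z)\,dz,$$

and the case $b=0$ applies. □

We can now prove the main result of this section.

**Theorem 1.** *For a method satisfying (A1)–(A3) and $r>0$, the following are equivalent.*

*(a) There is $\kappa>0$ such that $\operatorname{spr}T\le1-\kappa\sigma^2$ for all regular systems in $\mathcal S_r$ with $\dim X\le2(d+q+1)$.*

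*(b) There is $C$ such that $\sum_{k\ge0}\|UT^k\xi\|^2\le C\|\xi\|^2$ for all systems in $\mathcal S_r$ and all $\xi\in X^d$.*

*(c) There is $C$ such that $\|\mathbf A^\alpha T^k(\mathbf A^*)^\beta\|\le C(k+1)^{-(\alpha+\beta)/2}$ for all systems in $\mathcal S_r$, all $k\ge0$ and $\alpha,\beta\in\{0,1\}$.*

*(d) Condition (N$_r$) holds.*

*In this case the bound in (a) holds in every finite dimension, possibly with a smaller $\kappa$, and all $\omega_i$ are positive.*

We call such a method **stable on $\mathcal S_r$**.

*Proof.* Lemmas 3.1 and 3.3 give (a)⇒(d)⇒(c).

(c)⇒(a). For a regular system of any dimension,

$$(\operatorname{spr}T)^k\le\sigma^{-1}\|\mathbf AT^k\|\le\tfrac12\qquad\text{for }k=\lceil4C^2/\sigma^2\rceil .$$

Since $\sigma^2\le pr^2$, this gives (a).

(b)⇒(a). Let $T\xi=z\xi$ with $\xi\neq0$. We may assume $|z|\ge\vartheta$. By (5), $\|\mathbf As\|\le C\|u\|$, and hence $\sigma\|\xi\|\le C\|u\|$. Applying (b) to $\xi$ gives $\sum_k|z|^{2k}\le C\sigma^{-2}$, which implies (a).

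(d)⇒(b). Let $\lambda=1/(pr^2)$ and $|z|>1$. Put $s(z)=(z-1+\lambda B)^{-1}\ell\xi$. By (4),

$$(z-T)\big(es(z)+Z(z)\xi\big)=\xi+\mathbf A^*w,\qquad\|w\|\le C(\|\mathbf As(z)\|+\|\xi\|).$$

Thus (8) gives $\|\mathbf AR(z)\xi\|\le C(\|\mathbf As(z)\|+\|\xi\|)$. Parseval's identity on circles $|z|=t\downarrow1$ yields

$$\sum_k\|\mathbf AT^k\xi\|^2\le C\sum_k\|\mathbf A(I-\lambda B)^k\ell\xi\|^2+C\|\xi\|^2 .$$

By the spectral theorem, the sum on the right is at most $\|\ell\xi\|^2/\lambda$. Together with (4), this proves (b).

Finally, for $\mathbf A=0$ every pair $(a,Ja)$ is stationary, with $\mu=\sum_i\omega_i\|a_i\|^2$. Hence $\omega_i>0$. □

If every equation is used exactly once per cycle, no quantitative hypothesis is needed. In this case we index the evaluations by $i=0,\dots,p-1$, so that $J=I$.

**Theorem 2.** *Assume (A1)–(A3) and $q=p$. Suppose $T^k\to0$ for every regular system in $\mathcal S_r$ with $\dim X\le N$. Then the method is stable on $\mathcal S_{r'}$ for every $0<r'<r$.*

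*Proof.* Lemma 3.1 gives $\operatorname{Re}\mu\ge0$ on $\mathcal S_r$. Taking $\mathbf A=0$ shows that $\gamma_i\ge0$. If $\gamma_i=0$, the scalar system with $A_i=r$ and all other blocks zero would have $\ell T=\ell$, contrary to the hypothesis. So all $\gamma_i$ are positive.

Let $(a,u)\ne0$ be stationary for a system in $\mathcal S_{r'}$ of dimension at most $d+q$. Then $u\ne0$, and

$$\mu=\sum_i\gamma_i\|u_i\|^2-\sum_i\gamma_i\big(g_i,(H_0(1)g)_i\big).$$

Put $\lambda=r/r'$. The system $\lambda\mathbf A\in\mathcal S_r$ has the stationary pair given by $\tilde u=u/\lambda$ and $\tilde a=\tilde u-\lambda\mathcal AH_0(1)g$, with the same $g$. Therefore

$$\operatorname{Re}\mu=\operatorname{Re}\tilde\mu+(1-\lambda^{-2})\sum_i\gamma_i\|u_i\|^2>0 .$$

This proves (N$_{r'}$). □

**Remark 3.4.** The restriction $q=p$ cannot be dropped. With $p=1$ and two evaluations one can realize $T=I-B^2$. This method converges for $r^4<2$, but it has $\omega_0=0$.

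**Corollary 1.** *If all $\omega_i>0$, the method is stable on $\mathcal S_r$ for sufficiently small $r$. The methods LK, sLK and AVEK are stable whenever $r^2<2$. The methods iTK and siTK are stable for every $r$.*

*Proof.* For small $r$ and an eigenvector with $|z|\ge\vartheta$, equations (5) give $\|u-J\mathbf As\|\le Cr^2\|\mathbf As\|$ and $s\ne0$. Taking the inner product of the last line of (5) with $s$, we obtain

$$z=1-t(1+O(r^2)),\qquad t=\frac{\sum_i\omega_i\|A_is\|^2}{\|s\|^2}\in[\kappa\sigma^2,Cr^2].$$

This implies (a).

For the named methods we verify (b). An explicit step reduces the squared error by at least $2-r^2$ times the squared residual. An implicit step reduces it by at least twice the squared residual. For AVEK with $x^\dagger=0$, we sum the inequalities (compare [15])

$$\|w_n\|^2\le\frac1p\sum_{l=1}^p\|w_{n-l}\|^2-(2-r^2)\|A_{[n]}\bar x_n\|^2.\qquad\square$$

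## 4 Convergence rates and qualification

Throughout this section the method is stable on $\mathcal S_r$.

### 4.1 The order of a method

Let $\mathcal F$ be the ring of real formal power series in noncommuting variables $B_0,\dots,B_{p-1}$. It has no zero divisors. Each $S\in\mathcal F$ has a unique representation

$$S=S(0)+\sum_iB_i\,\partial_iS,\qquad\partial_iS\in\mathcal F .$$

A series is *convergent* if its coefficients grow at most geometrically with the length of the word. It can then be evaluated at all sufficiently small operators. We regard $T$ as a $d\times d$ matrix over $\mathcal F$.

**Definition.** The *order* $m\in\{0,1,\dots,\infty\}$ is the supremum of the integers $n$ for which the equations

$$(I-T)^j\,\Xi_j=eB^j,\qquad j=0,\dots,n,\tag{13}$$

have solutions $\Xi_j\in\mathcal F^d$.

We first examine a single equation $(I-T)\Xi=\Theta$, where $\Theta\in\mathcal F^d$ and $\Theta(0)=0$. Put $s=\ell\Xi$ and $v=(I-D\mathcal B)^{-1}Q\Xi$. As in (5),

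$$\Xi=es+Z(1)(E\mathcal Bv+\Theta),\qquad v=\mathbf 1s+H_0(1)\mathcal Bv+QZ(1)\Theta,$$

$$\sum_iB_ib_i=0,\qquad\text{where }b_i=\sum_{i(j)=i}\gamma_jv_j-\ell\,\partial_i\Theta .\tag{14}$$

Suppose $b_0=0$. Insert the formula for $v$ into this equation. Since $\omega_0>0$, we can solve for $s$, and we find

$$v=K_1\mathcal Bv+\Theta_1,\qquad\Xi=K_2\mathcal Bv+\Theta_2 .\tag{15}$$

Here $K_1,K_2$ are fixed real matrices, and the entries of $\Theta_1,\Theta_2$ are fixed linear combinations of the entries of $\Theta$ and $\partial_0\Theta$. This computation is valid both in $\mathcal F$ and after substituting matrices for the $B_i$.

In $\mathcal F$, equation (14) forces every $b_i$ to vanish. By (15), a formal solution is therefore unique, and it is convergent if $\Theta$ is. In particular, (13) is equivalent to the recursion

$$\Xi_0=e,\qquad(I-T)\Xi_{j+1}=\Xi_jB .\tag{16}$$

We must control these series outside their domain of convergence. Call a convergent series $S$ *bounded* if the following holds. For each regular system in $\mathcal S_r$, the function $t\mapsto S(tB_0,\dots,tB_{p-1})$ continues real-analytically to $[0,1]$, and its values at $t=1$ are bounded uniformly over these systems. Algebraic identities between such series carry over to these values. Call $S$ *tame* if $S$ and all $\partial_{i_1}\cdots\partial_{i_n}S$ are bounded.

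**Lemma 4.1.** *For every integer $n\le m$, the entries of $\Xi_n$ are tame.*

*Proof.* The case $n=0$ is clear. Suppose that $\Xi_n$ is tame and $n<m$. Then $\Theta=\Xi_nB$ is tame, because $\partial_i(SB)=(\partial_iS)B+S(0)$.

The series $\Xi=\Xi_{n+1}$ is convergent. By stability, $(I-T)^{-1}\Theta$ continues it analytically to $0<t\le1$. At $t=1$ we have $\Theta=\mathbf A^*(A_i\partial_i\Theta)_i$. Letting $z\to1$ in (8) gives $\|\mathbf A(I-T)^{-1}\mathbf A^*\|\le C$ for regular systems.

Hence $\mathbf A\Xi$ is uniformly bounded, and so is $\mathcal Bv=\mathcal A^*U\Xi$. By (15), $v$ and $\Xi$ are bounded. Finally, each entry of $\partial_i(\mathcal Bv)$ is zero or an entry of $v$. Applying the operators $\partial_i$ repeatedly to (15) therefore proves tameness. □

### 4.2 Rates up to the exponent $m+\frac12$

**Lemma 4.2.** *For finite $\nu$ with $0\le\nu\le m+\frac12$, all systems in $\mathcal S_r$ and $\alpha\in\{0,1\}$,*

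$$\|\mathbf A^\alpha T^keB^\nu\|\le C(k+1)^{-\nu-\alpha/2}.$$

*Proof.* First let the system be regular, and let $n\le m$ be an integer. By Lemma 4.1,

$$\Xi_n\mathbf A^*=\Xi_n(0)\mathbf A^*+\sum_iB_i(\partial_i\Xi_n)\mathbf A^*=\mathbf A^*V,\qquad\|V\|\le C .$$

Hence $eB^n\mathbf A^*=(I-T)^n\mathbf A^*V$. Estimate (11) and the polar decomposition of $\mathbf A$ prove the claim for $\nu_1=n+\frac12$. The case $\nu=0$ is contained in (11). Intermediate exponents follow from the moment inequality

$$\|SB^{\theta\nu_1}\|\le\|S\|^{1-\theta}\|SB^{\nu_1}\|^\theta,\qquad0\le\theta\le1 .$$

For a general system we may discard $\ker\mathbf A$. Apply the result to the restrictions to finite-dimensional subspaces, whose projections $P$ tend strongly to $I$. The operators $PB_iP$, $(I-D_{jj}PB_iP)^{-1}$ and $(PBP)^\nu$ are uniformly bounded and converge strongly. Since $T$ is a polynomial in operators of the first two kinds, the estimate passes to the limit. □

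From now on a superscript $\delta$ marks quantities computed from noisy data. The following stopping rule uses only residuals that the method already computes:

$$\Delta_k^\delta=\max_{j\le k}\vartheta^{k-j}\|u_j^\delta\|,\qquad k_*=\min\{k:\Delta_k^\delta\le\tau\delta\}.$$

**Theorem 3.** *Let the method be stable on $\mathcal S_r$ and have order $m$. There is $\tau_0$, depending only on the method and $r$, such that the following holds for $\tau>\tau_0$ and every system in $\mathcal S_r$.*

*The index $k_*$ is finite, and $x^\delta_{k_*}\to x^\dagger$ as $\delta\to0$. If (2) holds with a finite exponent $0<\nu\le m+\frac12$, then*

$$\|x_k^\delta-x^\dagger\|\le C\big(\rho(k+1)^{-\nu}+\sqrt k\,\delta\big)\qquad(k\ge0),$$

*and*

$$k_*\le C(\rho/\delta)^{\frac2{2\nu+1}},\qquad\|x_{k_*}^\delta-x^\dagger\|\le C\rho^{\frac1{2\nu+1}}\delta^{\frac{2\nu}{2\nu+1}} .$$

*Proof.* By (3), $\xi_k^\delta-\xi_k=\sum_{j<k}T^j\mathbf A^*f$ for a fixed $f$ with $\|f\|\le C\delta$. Thus (12) and (4) give, for a constant $\tau_0$,

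$$\|\xi_k^\delta-\xi_k\|\le C\sqrt k\,\delta,\qquad\|u_k^\delta-u_k\|\le\tau_0\delta .\tag{17}$$

With Lemma 4.2, this proves the first estimate. It also gives $|\Delta_k^\delta-\Delta_k|\le\tau_0\delta$.

We now compare $k_*$ with a later index, in the spirit of [18]. Let $K$ be any index with $\Delta_K\le(\tau-\tau_0)\delta$. Then $k_*\le K$ and $\Delta_{k_*}\le(\tau+\tau_0)\delta$. For exact data,

$$\eta_{k+1}-\eta_k=Eg_k+\sum_{j<k}F^{k-1-j}(F-I)Eg_j .$$

By (A3), $\|F^n(F-I)\|\le C\vartheta_1^n$ for some $\vartheta_1<\vartheta$. So $\eta_{k+1}-\eta_k=\mathbf A^*f_k$ with $\|f_k\|\le C\Delta_k$. Since $\eta_K-\eta_{k_*}=\sum_{j<K-k_*}T^j\mathbf A^*f_{k_*}$, estimates (12) and (17) yield

$$\|x^\delta_{k_*}-x^\dagger\|\le C\big(\|\eta_K\|+\sqrt K\,\delta\big).\tag{18}$$

Under (2), Lemma 4.2 gives $\Delta_k\le C_1\rho(k+1)^{-\nu-1/2}$. The asserted rates follow from (18) with

$$K=\Big\lfloor\Big(\frac{C_1\rho}{(\tau-\tau_0)\delta}\Big)^{2/(2\nu+1)}\Big\rfloor .$$

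Without (2), we use that the range of $B^{1/2}$ is dense in $(\ker\mathbf A)^\perp$. Lemma 4.2 then implies $\eta_k\to0$ and $\sqrt k\,\Delta_k\to0$. For any $\epsilon>0$ and all small $\delta$, we may therefore take $K=\lfloor\epsilon^2/\delta^2\rfloor$. By (18), the upper limit of the error is at most $C\epsilon$. □

The same estimates allow the induction of Hanke, Neubauer and Scherzer [9] to be carried out for every stable explicit method.

**Corollary 2.** *Let the method be stable on $\mathcal S_r$, with all $D_{jj}=0$. Let $\Phi_i$ be continuously differentiable near a solution $x^\dagger$ of $\Phi_i(x)=y_i$. Suppose that $A_i=\Phi_i'(x^\dagger)$ defines a system in $\mathcal S_r$, and that near $x^\dagger$*

$$\Phi_i'(x)=R_i(x)A_i,\qquad\|R_i(x)-I\|\le L\|x-x^\dagger\| .$$

*Use $\Phi_i'(v)^*(\Phi_i(v)-y_i^\delta)$ as the gradients in (3). If (2) holds with $0<\nu\le\frac12$ and $\rho$ sufficiently small, then at $k=\lfloor(\rho/\delta)^{2/(2\nu+1)}\rfloor$ the error is at most $C\rho^{1/(2\nu+1)}\delta^{2\nu/(2\nu+1)}$.*

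*Proof.* The case $k=0$ is trivial. Otherwise $\delta\le2\rho(n+1)^{-\nu-1/2}$ for $n\le k$. Near $x^\dagger$, each gradient has the form $A_i^*(A_i(v-x^\dagger)+y_i-y_i^\delta+h)$ with

$$\|h\|\le C\|v-x^\dagger\|\big(\|A_i(v-x^\dagger)\|+\delta\big).$$

Let $\eta_n$ now denote the error of the nonlinear iteration with noisy data. Going through the $q$ explicit evaluations gives, as long as $\eta_n$ and $\delta$ are small,

$$\eta_{n+1}=T\eta_n+\mathbf A^*(f+f_n),\qquad\|f_n\|\le C(\|\eta_n\|+\delta)(\|\mathbf A\eta_n\|+\delta),$$

where $f$ is fixed and $\|f\|\le C\delta$. For $\alpha\in\{0,1\}$, splitting the sum at $n/2$ shows that

$$\sum_{j<n}(n-j)^{-(1+\alpha)/2}(j+1)^{-2\nu-1/2}\le C(n+1)^{-\nu-\alpha/2}.$$

Suppose $\|\mathbf A^\alpha\eta_j\|\le M\rho(j+1)^{-\nu-\alpha/2}$ for $j<n\le k$ and both $\alpha$, with $M\ge1$. Lemmas 3.3 and 4.2 give the same bounds for $j=n$, with $C+CM^2\rho$ in place of $M$. The induction closes for $M=2C$ and small $\rho$. □

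### 4.3 Saturation

We now show that a formal obstruction in (13) limits the rate for an actual ill-posed problem.

**Lemma 4.3.** *Let $m<\infty$. For every sufficiently small $r'>0$ there are a regular system in $\mathcal S_{r'}$, a vector $a\ne0$ with $\mathbf A^*a=0$, and $x'\in X$ with the following property. For the system $\mathbf A_\varepsilon(x+t\iota)=\mathbf Ax+\varepsilon ta$, the left eigenvector in (7) satisfies*

$$|\psi_\varepsilon(ex')|\asymp\varepsilon^{2m+1}\qquad(\varepsilon\downarrow0).$$

*Proof.* A convergent series that vanishes at all small tuples of positive definite matrices, of all sizes, is zero. Indeed, by scaling, each homogeneous part vanishes on these tuples, and hence on all symmetric tuples. For the part of degree $n$, take $B_i=L_i+L_i^T$, where $L_i$ prefixes the letter $i$ on the span of the words of length at most $n$, sending the longest words to zero. Applied to the empty word, this part has its own coefficients as coordinates at the words of length $n$.

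Put $\Theta=\Xi_mB$. For a regular system in $\mathcal S_{r'}$ with all $B_i$ positive definite, let $\Xi=(I-T)^{-1}\Theta$, and define the matrices $b_i$ by (14).

Suppose that $b_0=0$ for all these systems. Then (15) expresses $\Xi$ by one convergent series. By the preceding observation, that series solves $(I-T)\Xi=\Theta$ in $\mathcal F^d$, which contradicts the definition of $m$. So we can fix a system and $x\in X$ with $b_0x\ne0$. Put $a=(A_ib_ix)_i$. Then $a\ne0$, and $\mathbf A^*a=0$ by (14). In particular,

$$B_\varepsilon=B\oplus\varepsilon^2\|a\|^2 .$$

The reflection $\iota\mapsto-\iota$ changes the sign of $\varepsilon$. Hence the simple eigenvalue $z_\varepsilon$, which is real, is even in $\varepsilon$. With stability, this gives $1-z_\varepsilon\asymp\varepsilon^2$. By the same symmetry, for any convergent series $S$ and any $h\in X$, the component of $S_\varepsilon h$ in $X$ is even in $\varepsilon$ and the other component is odd. Using $S=S(0)+\sum_iB_i\partial_iS$, we obtain

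$$S_\varepsilon h=Sh+\varepsilon\sum_i\big(A_i(\partial_iS)h,a_i\big)\,\iota+O(\varepsilon^2).$$

Apply this to the entries of $I-T$ and $\Theta$, and put $\xi=\Xi x\in X^d$. We have $(I-T)\xi=\Theta x$ and $\ell(I-T)=\gamma\mathcal B(I-D\mathcal B)^{-1}Q$. It follows that

$$\psi_\varepsilon\big((I-T_\varepsilon)\xi-\Theta_\varepsilon x\big)=\varepsilon\sum_i(A_ib_ix,a_i)+O(\varepsilon^2)=\varepsilon\|a\|^2+O(\varepsilon^2).$$

The first term on the left equals $(1-z_\varepsilon)\psi_\varepsilon(\xi)=O(\varepsilon^2)$. Hence $|\psi_\varepsilon(\Theta_\varepsilon x)|\asymp\varepsilon$.

Finally, take $x'=B^{m+1}x=B_\varepsilon^{m+1}x$. By (13), $\psi_\varepsilon(ex')=(1-z_\varepsilon)^m\psi_\varepsilon(\Theta_\varepsilon x)$, which proves the lemma. □

**Theorem 4.** *Let the method be stable on $\mathcal S_r$ and have order $m<\infty$. Let $\chi$ be a positive function with $\chi(\delta)=o(\delta^{(2m+1)/(2m+2)})$, and take $x_0=0$. Then there exist*

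- *a compact injective system of arbitrarily small norm,*
- *a solution $x^\dagger$ in the range of $B^\nu$ for every $\nu>0$, and*
- *data with noise levels $\delta_n\to0$,*

*such that*

$$\inf_{k\ge0}\|x_k^{\delta_n}-x^\dagger\|\,/\,\chi(\delta_n)\to\infty .$$

*Together with Theorem 3, this shows that the qualification is exactly $m+\frac12$.*

*Proof.* *An invariant cone.* Write states as $es+\varphi$ with $\ell\varphi=0$. Choose a Euclidean norm on $\ker\ell$ in which $F$ has norm at most $\vartheta$, and let $|\varphi|$ be the induced norm on such states. On $\mathcal S_{2r'}$ we have $\|T-F\|\le Cr'^2$. Therefore $T(es+\varphi)=es'+\varphi'$ satisfies

$$|\varphi'|\le\vartheta|\varphi|+Cr'^2(\|s\|+|\varphi|),\qquad\|s'\|\ge\|s\|-Cr'^2(\|s\|+|\varphi|).$$

Any given cone $|\varphi|\le\beta\|s\|$, with $\beta>0$, is thus invariant if $r'$ is small. Fix $\beta$ so that $\|c\varphi\|\le\frac14\|s\|$ in the cone.

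*One block.* Take the system $\mathbf A_\varepsilon$ of Lemma 4.3. For fixed $t>0$ put

$$x^\dagger=-tx',\qquad x^*=x^\dagger+t\,\psi_\varepsilon(ex')\,\iota,\qquad\mathbf y^\delta=\mathbf A_\varepsilon x^* .$$

Then $\|x^*-x^\dagger\|\asymp\varepsilon^{2m+1}$, and the noise level is $\delta\asymp\varepsilon^{2m+2}$.

The states $\xi_k^\delta-ex^*=-T_\varepsilon^kex^*=es_k+\varphi_k$ lie in the cone. They are annihilated by $\psi_\varepsilon$, because $\psi_\varepsilon(ex^*)=0$. By (7), this gives $|(s_k,\iota)|\le O(\varepsilon)\|s_k\|$, uniformly in $k$. Since $x_k^\delta-x^*=s_k+c\varphi_k$, we obtain for small $\varepsilon$ and all $k$

$$|(x_k^\delta-x^*,\iota)|\le\tfrac12\|x_k^\delta-x^*\| .$$

As $x^*-x^\dagger$ is a multiple of $\iota$, it follows that

$$\inf_k\|x_k^\delta-x^\dagger\|\ge\tfrac{\sqrt3}2\|x^*-x^\dagger\|\asymp\delta^{(2m+1)/(2m+2)} .\tag{19}$$

The implied constants depend on the block and on $t$, but not on $\varepsilon$.

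*Direct sum.* Take such blocks with $r'=r_n\to0$, and let $B_{(n)}$ and $x_n'$ be the corresponding $B$ and $x'$. Choose $t_n>0$ with

$$t_n\|B_{(n)}^{-\nu}x_n'\|\le2^{-n}\qquad\text{for }0\le\nu\le n .$$

Then choose $\varepsilon_n$ so small that the block lies in $\mathcal S_{2r_n}$, that $\delta_n\le1/n$, and that the lower bound (19) exceeds $n\chi(\delta_n)$.

The direct sum of the blocks is compact and injective. Since $B_\varepsilon=B\oplus\varepsilon^2\|a\|^2$ in each block, the element $x^\dagger=-\bigoplus_nt_nx_n'$ lies in the range of every $B^\nu$. At the level $\delta_n$, perturb only the data of block $n$. The iteration acts on each block separately, so (19) proves the claim. □

## 5 The order of particular methods

For $q=p$, consider the rational $p\times p$ matrix

$$H(z)=D+Q(z-F)^{-1}E=H_0(z)-\frac{\mathbf 1\gamma}{z-1}.$$

Let $n_{\rm row}$ be the least order of vanishing at $z=1$ of a difference of two rows of $H$. Define $n_{\rm col}$ in the same way for columns. A pole has order $-1$, and the zero function has order $\infty$.

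**Theorem 5.** *If $q=p$ and all $\gamma_i>0$, then*

$$m=\min\{n_{\rm row},\,n_{\rm col}+1\}.$$

*In particular, $m=\infty$ if and only if all entries of $H$ coincide. In that case all equations are evaluated at the same point in each cycle.*

*Proof.* Put $\zeta=z-1$, and take congruences modulo $\zeta^n$. Comparing coefficients shows that $(I-T)^n\Xi_n=eB^n$ is solvable if and only if $(z-T)\Xi\equiv eB^n$ is solvable over $\mathcal F[\zeta]$. Splitting as in (5), this is equivalent to the solvability of

$$v\equiv\mathbf 1s+H_0(z)\mathcal Bv,\qquad\zeta s+\gamma\mathcal Bv\equiv B^n .\tag{20}$$

We show by induction that $m\ge n$ if and only if $n_{\rm row}\ge n$ and $n_{\rm col}\ge n-1$.

For $n=1$, the second equation says that $v_i=1/\gamma_i$. The first is then solvable precisely if $1/\gamma_i-\sum_jH_0(1)_{ij}B_j/\gamma_j$ does not depend on $i$. This means that the $\gamma_i$ coincide and that the rows of $H_0(1)$ coincide, as claimed.

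Let $n\ge2$, and assume the conditions for $n-1$. Then all $\gamma_i$ have one value $\omega$, and

$$H_0(z)_{ij}=h+\zeta^{n-2}\beta_j+\zeta^{n-1}\beta_{ij},\qquad\beta_0=\beta_{0j}=0,$$

with scalar functions analytic at $z=1$. The conditions for $n$ say that the polynomial

$$S=\omega\sum_{i,j}\beta_{ij}(1)B_iB_j-\sum_j\beta_j(1)B_j$$

vanishes. The first equation in (20) determines $s$ and all $v_i$ in terms of $v_0$, with $v_i\equiv v_0+\zeta^{n-1}\sum_j\beta_{ij}(1)B_jv_0$. Writing $\lambda=\omega-\zeta h$, the second equation becomes

$$(\zeta+\lambda B)v_0+\zeta^{n-1}Sv_0\equiv B^n .$$

If $S=0$, it is solved by $v^*=\sum_{j<n}(-\zeta)^j\lambda^{-j-1}B^{n-1-j}$.

Conversely, any solution satisfies $(\zeta+\lambda B)(v_0-v^*)\equiv-\zeta^{n-1}Sv_0$. Since $B$ is not a zero divisor, this gives $v_0-v^*\equiv\zeta^{n-1}V$ for some $V\in\mathcal F$ with $\omega^2BV=-SB^{n-1}$. No word of $S$ begins with $B_0$. Applying $\partial_0$ therefore gives $V=0$, and hence $S=0$. □

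**Corollary 3 (order barrier).** *Let $p\ge2$. Every stable cyclic method, with the standard start, has order $0$ and qualification exactly $\frac12$. The same holds for sLK and siTK in their ranges of stability.*

*Proof.* In the linear recursion of a cyclic method, replace every gradient by the scalar $1$. By (A3), the difference of the first two evaluation points of a cycle tends to $(H_0(1)\mathbf 1)_1-(H_0(1)\mathbf 1)_0$.

Applying (A3) to the underlying one-step recursion shows that differences of consecutive evaluation points tend to $-\omega$, where $\omega>0$ is the common value of the $\gamma_i$. Thus two rows of $H_0(1)$ differ, and $m=0$.

For the symmetric methods we have $d=1$. The equation $(1-T)\Xi_1=B$ would imply $-(\partial_iT)\Xi_1=1$ for all $i$, so that all $\partial_iT$ would coincide. For sLK this is false, since the only word of length $2p$ in $T$ begins with $B_0$. For siTK, write $1-T=(T^{-1}-1)T$ and apply the same argument to the polynomial $T^{-1}$. □

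**Remark 5.1.** Every finite order occurs when $p\ge2$. Let $\nabla$ be the backward difference in $k$, put $g_k=0$ for $k<0$, and consider

$$v_{k,i}=x_k-\sum_{j<i}\nabla^ng_{k,j},\qquad x_{k+1}=x_k-\sum_ig_{k,i}.$$

For $n=0$ this is LK. In general $H_0(z)_{ij}=-(1-z^{-1})^n$ for $j<i$, and the other entries vanish. By Corollary 1 and Theorem 5, the method is stable for small $r$ and has qualification exactly $n+\frac12$.

## 6 Conclusion

For methods satisfying (A1)–(A3), the Landweber estimates are decided by eigenvalues of matrices of bounded size. Once these estimates hold, the qualification is decided by the formal equations (13). The methods LK, iTK, sLK, siTK and AVEK are order optimal under (2) for $\nu\le\frac12$, throughout the ranges of Corollary 1. For $p\ge2$, none of them is order optimal beyond this exponent on all systems, however small the fixed stepsize.

The constants, including $\tau_0$, come from a compactness argument. They are not explicit and may depend on $p$. Saturation is a worst-case statement for the standard start, so special systems or special starting procedures may do better. Random orderings, skipping rules and varying stepsizes lie outside the class treated here.

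## Appendix: A symmetric method beyond the barrier

The methods of Remark 5.1 were shown to be stable only for small $r$. The following method needs only $r^2<3$, whatever $p$ is. It keeps a vector $w\in\mathbf Y$, initially zero, from one cycle to the next:

$$\begin{aligned}w_i&\leftarrow\tfrac12\big(w_i+A_i(x_k-\mathbf A^*w)-y_i^\delta\big),\qquad i=0,\dots,p-1,p-1,\dots,0,\\ x_{k+1}&=x_k-\mathbf A^*w .\end{aligned}\tag{21}$$

If $\mathbf A^*w$ is updated along with $w$, a cycle needs as many operator evaluations as a cycle of sLK. The inner step is a form of the regularized row-action method of [10]. The reading of a double sweep as a proximal step, used below, is known from symmetric Gauss–Seidel methods [16].

**Theorem 6.** *For every $p$ and every $r^2<3$, method (21) is stable on $\mathcal S_r$ and has order $m\ge1$. It is therefore order optimal for $0<\nu\le\frac32$, and it attains the rate $\delta^{3/4}$ for $\nu=\frac32$.*

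*Proof.* With the state $(x,h_0,\dots,h_{p-1})$, where $h_i=A_i^*w_i$, the method has the form (3). Here $e=(1,0,\dots,0)^T$, and $F$ has the eigenvalues $1$ and $\frac14$. Take $\vartheta=\frac12$.

For the state $\Xi_1=(1+B,B_0,\dots,B_{p-1})^T$, all evaluation points equal $1$ and the $h_i$ do not change. Thus $(I-T)\Xi_1=eB$, and $m\ge1$.

For stability, take zero data. Put $\Lambda=I+\mathbf A\mathbf A^*$ and $w^*=\Lambda^{-1}\mathbf Ax$, and let $P_i$ be the projection onto $Y_i$. An inner step multiplies $w-w^*$ by $I-\frac12P_i\Lambda$. This operator is self-adjoint for the inner product $(\Lambda\,\cdot,\cdot)$, and it reduces the corresponding squared norm by at least

$$\tfrac14(3-r^2)\|P_i\Lambda(w-w^*)\|^2 .$$

Each step moves $w$ by half the current block residual. So the initial residual $\Lambda(w-w^*)$ is bounded by a constant times the sum of the norms of the block residuals met during the sweep. The operator $G$ of the double sweep therefore satisfies $0\le G\le1-\kappa$ in this inner product. Consequently, $V=\Lambda G(I-G)^{-1}$ is uniformly bounded, self-adjoint and nonnegative in the original inner product.

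Let primes denote values after one cycle. From $w'-w^*=G(w-w^*)$ we obtain

$$\mathbf Ax=\Lambda w'+V(w'-w),\qquad\mathbf Ax'=w'+V(w'-w).$$

Since $x=x'+\mathbf A^*w'$, it follows that

$$\|x\|^2+(Vw,w)\ge\|x'\|^2+(Vw',w')+2\|w'\|^2 .$$

Write $w^{(k)}$ for the value of $w$ at the start of cycle $k$. Summation bounds $\sum_k\|w^{(k)}\|^2$, and the formula for $\mathbf Ax$ then bounds $\sum_k\|\mathbf Ax_k\|^2$. Since $\|u_k\|\le C(\|\mathbf Ax_k\|+\|w^{(k)}\|)$, we get

$$\sum_k\|u_k\|^2\le C\big(\|x_0\|^2+\|w^{(0)}\|^2\big).$$

Finally, let $T\xi=z\xi$ with $|z|\ge\frac12$. Then $(z-\frac14)h_i$ is $A_i^*$ applied to a fixed combination of two residuals. Hence $h_i=A_i^*w_i$ with $\|w\|\le C\|\xi\|$, and the estimate in Theorem 1(b) holds for $\xi$. The proof of (b)⇒(a) uses only such eigenvectors, so the method is stable. □
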